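\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ol}{\overline}
\newcommand{\tp}{\mathrm{T}}

\begin{document}

\title{All Positive Definite Solutions of $X+A^{\mathrm{H}}\ol{X}^{-1}A=I$
and the Positive Maps That Guarantee a Minimal Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the positive definite solutions of
$X+A^{\mathrm{H}}\ol{X}^{-1}A=I$ for an arbitrary square complex
matrix $A$. Zhou, Cai and Lam proved that a solvable equation of this
form has a maximal solution and, if $A$ is nonsingular, a minimal one.
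We show that, whenever the equation is solvable, its positive definite
solutions are in an explicit order-reversing correspondence with the
invariant subspaces of an antilinear operator. This gives the minimal
solution and the exact number of solutions, also for singular $A$. We
then consider $X+A^{\mathrm{H}}\Phi(X^{-1})A=Q$, where $Q>0$ and $\Phi$
is any positive linear map. The solutions lying above a given positive
definite solution always form a lattice. A minimal positive definite
solution exists for every solvable pair $(A,Q)$ if and only if
$\Phi(Y)=BYB^{\mathrm{H}}$, or $\Phi(Y)=B\ol{Y}B^{\mathrm{H}}$, or
$\Phi$ has rank at most one. For every other positive map it fails to
exist on a nonempty open set of solvable pairs.
\end{abstract}

\section{Introduction}

The equation $X+A^{*}X^{-1}A=Q$ with $Q>0$ has a well developed theory
\cite{amt,err}. Engwerda, Ran and Rijkeboer \cite{err} characterized
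its solvability, proved that a solvable equation has a maximal and a
minimal positive definite solution, and described the solutions by
factorizations of a rational matrix function. For algebraic Riccati
equations, the description of all solutions by invariant subspaces goes
back to Willems \cite{willems} and Coppel \cite{coppel}.

Two extensions of this equation are relevant here. The first is the
conjugate equation $X+A^{*}\ol{X}^{-1}A=I$ of Zhou, Cai and Lam. Their
main theorem \cite[Theorem 1]{zcl} reduces its solvability to that of a
real equation of twice the size. It also shows that a solvable equation
has a maximal solution and, when $A$ is nonsingular, a minimal
solution. Iterative methods were pursued in \cite{lzl}. Chiang
\cite{chiang16} replaced conjugation by a positivity-preserving
additive involution that preserves or reverses products. His minimal
solution again requires $A$ to be nonsingular, and he notes that the
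construction fails otherwise \cite[Theorem 2.1 and Remark
2.2]{chiang16}. Extremal solutions of the related conjugate Riccati
equation are studied in \cite{chiang24}. The second extension is
$X+\sum_iA_i^{*}X^{-1}A_i=Q$. If it is solvable, it has a maximal
solution \cite{hl}, at which the linearized fixed point map has
spectral radius at most one \cite{hh}. Hasanov \cite[Remark
2.5]{hasanov} conjectured that no other positive definite solution has
this property.

We improve the theorem of Zhou, Cai and Lam in two ways. First, for
every $A$ for which the conjugate equation is solvable, we determine
all positive definite solutions, their order and their number
(Theorems \ref{th1} and \ref{th2}). Second, we determine how far the
theorem extends when conjugation is replaced by a positive linear map,
that is, for $X+A^{*}\Phi(X^{-1})A=Q$. This class contains both
extensions above. For every $\Phi$ we classify the solutions lying
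above a given one (Theorem \ref{th3}), which proves Hasanov's
conjecture. We then list all maps $\Phi$ for which every solvable
equation has a minimal solution (Theorem \ref{th4}). Apart from maps of
rank one, they give only the classical equation and the conjugate
equation.

The solvability test in Theorem \ref{th1} and the bare existence of the
minimal solution for singular $A$ can be deduced quite directly from
\cite{err} and \cite{zcl}. The parametrization in that theorem is an
antilinear counterpart of the classification of Willems and Coppel. We
know of no earlier version of Theorem \ref{th3} or Theorem \ref{th4}
for general positive maps.

Section \ref{sec2} fixes the setting. Section \ref{sec3} treats the
conjugate equation. Section \ref{sec4} describes the order structure
for general positive maps, and Section \ref{sec5} characterizes the
maps that guarantee a minimal solution. Section \ref{sec6} concludes.
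Quoted results and two technical proofs are placed in the Appendix.

\textbf{Notation}: The transpose, conjugate and conjugate transpose of
$A$ are $A^{\tp}$, $\ol{A}$ and $A^{*}=A^{\mathrm{H}}$. Its range,
$2$-norm and spectral radius are $\ran A$, $\Vert A\Vert$ and
$\rho(A)$. The real space $\mathbf{H}_n$ of $n\times n$ Hermitian
matrices is ordered by $X\le Y$ if $Y-X$ is positive semidefinite. A
linear map $\Phi:\mathbf{H}_n\to\mathbf{H}_m$ is \emph{positive} if
$Y\ge0$ implies $\Phi(Y)\ge0$. The standard basis vectors are $e_i$,
and $\mathrm{j}=\sqrt{-1}$. Subspaces are complex unless stated
otherwise.

\section{\label{sec2}Problem Formulation and Preliminary Results}

Our first object is the equation
\begin{equation}
X+A^{*}\ol{X}^{-1}A=I_n,\qquad A\in\mathbf{C}^{n\times n}. \label{con}
\end{equation}
A right-hand side $Q>0$ is reduced to $I_n$ on replacing $X$ by
$Q^{-1/2}XQ^{-1/2}$ and $A$ by $\ol{Q}^{-1/2}AQ^{-1/2}$. Our second
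object is
\begin{equation}
X+A^{*}\Phi(X^{-1})A=Q,\qquad A\in\mathbf{C}^{m\times n},\quad Q>0,
\label{gen}
\end{equation}
where $\Phi:\mathbf{H}_n\to\mathbf{H}_m$ is a positive linear map.

Throughout, a \emph{solution} means a Hermitian positive definite
solution, and an equation is \emph{solvable} if it has one. A solution
$X_+$ is \emph{maximal} if $X\le X_+$ for all solutions $X$. A solution
$X_-$ is \emph{minimal} if $X_-\le X$ for all solutions $X$.

For nonsingular $B$, the substitution $\widetilde X=B^{*}XB$ preserves
the order and turns (\ref{gen}) into
\begin{equation}
\widetilde X+(AB)^{*}\Phi(B\widetilde X^{-1}B^{*})(AB)=B^{*}QB.
\label{cong}
\end{equation}
For $D,E\ge0$ we have $\ran(D+E)=\ran D+\ran E$, and
$\ran D\subseteq\ran E$ holds if and only if $D\le cE$ for some $c>0$.
Consequently, for any positive map $\Phi$ and $D,E\ge0$,
\begin{equation}
\ran D\subseteq\ran E\quad\Longrightarrow\quad
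\ran\Phi(D)\subseteq\ran\Phi(E). \label{range}
\end{equation}
The next lemma is the usual monotone iteration argument; see
\cite{er,err}.

\begin{lemma}
\label{lmmax}If (\ref{gen}) is solvable, then it has a maximal solution
$X_+$.
\end{lemma}

\begin{proof}
The map $F(X)=Q-A^{*}\Phi(X^{-1})A$ preserves the order on positive
definite matrices, and $F(X)\le Q$. By induction,
$X\le F^{k+1}(Q)\le F^{k}(Q)$ for every solution $X$ and every $k\ge0$.
The limit of $F^k(Q)$ is therefore a solution that dominates all
others.
\end{proof}

For $A=A_1+\mathrm{j}A_2$ with real $A_1,A_2$, we use the notation of
\cite{zcl}:
\[
A^{\heartsuit}=\begin{bmatrix}A_1&-A_2\\A_2&A_1\end{bmatrix},\qquad
A^{\lozenge}=\begin{bmatrix}A_2&A_1\\A_1&-A_2\end{bmatrix}.
\]
The equation with real coefficients attached to (\ref{con}) is
\begin{equation}
W+(A^{\lozenge})^{\tp}W^{-1}A^{\lozenge}=I_{2n}. \label{lift}
\end{equation}
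The following facts are contained in Lemma 2, Theorem 1 and their
proofs in \cite{zcl}.

\begin{lemma}
\label{lmzcl}Equation (\ref{con}) is solvable if and only if
(\ref{lift}) is. A matrix $X$ solves (\ref{con}) if and only if
$X^{\heartsuit}$ solves (\ref{lift}), and $X\le Y$ if and only if
$X^{\heartsuit}\le Y^{\heartsuit}$. The matrix $A^{\lozenge}$ is
unitarily similar to
$\widehat A=\left[\begin{smallmatrix}0&\ol{A}\\A&0\end{smallmatrix}\right]$.
\end{lemma}

\section{\label{sec3}All Solutions of the Conjugate Equation}

When (\ref{con}) is solvable, we put
\[
M=\ol{X}_+^{-1}A,\qquad Tv=M^{*}\ol{v}\quad(v\in\mathbf{C}^n).
\]
The operator $T$ is antilinear, and $T^2=M^{*}M^{\tp}$ is linear. Let
$\mathcal{E}_\lambda=\ker(T^2-\lambda I)^n$ and
\[
\mathcal{E}=\bigoplus_{0<|\lambda|<1}\mathcal{E}_\lambda .
\]
Since $T(T^2-\lambda I)=(T^2-\ol{\lambda}I)T$, the operator $T$ maps
$\mathcal{E}_\lambda$ bijectively onto $\mathcal{E}_{\ol\lambda}$ for
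$\lambda\ne0$. In particular $T\mathcal{E}=\mathcal{E}$. Let
$\mathcal{L}$ be the lattice of all subspaces
$\mathcal{S}\subseteq\mathcal{E}$ with
$T\mathcal{S}\subseteq\mathcal{S}$.

\begin{theorem}
\label{th1}Let $A\in\mathbf{C}^{n\times n}$ be arbitrary. Equation
(\ref{con}) is solvable if and only if $\Vert A+zA^{\tp}\Vert\le1$ for
all $|z|=1$, with strict inequality for at least one such $z$. In that
case the following statements hold.
\begin{enumerate}
\item The map $X\mapsto\ran(X_+-X)$ is a bijection from the set of
solutions onto $\mathcal{L}$. If the columns of $U$ are a basis of a
nonzero $\mathcal{S}\in\mathcal{L}$ and $K$ is defined by
$M^{*}\ol{U}=UK$, then the corresponding solution is
\begin{equation}
X_{\mathcal{S}}=X_+-UG^{-1}U^{*}, \label{param}
\end{equation}
where $G$ is the unique Hermitian matrix satisfying
\begin{equation}
\ol{G}-K^{*}GK=\ol{U^{*}X_+^{-1}U}. \label{stein}
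\end{equation}

\item For $\mathcal{S},\mathcal{S}'\in\mathcal{L}$, we have
$X_{\mathcal{S}}\ge X_{\mathcal{S}'}$ if and only if
$\mathcal{S}\subseteq\mathcal{S}'$. Thus the solutions form a lattice.

\item The matrix $X_-=X_{\mathcal{E}}$ is the minimal solution of
(\ref{con}), and $X_-^{\heartsuit}$ is the minimal solution of
(\ref{lift}).
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lmzcl} and Lemma \ref{lmerr} in Appendix A, equation
(\ref{con}) is solvable if and only if
\begin{equation}
\psi(\mu)=I_{2n}+\mu\widehat A+\mu^{-1}\widehat A^{*}
=\begin{bmatrix}I_n&\mu\ol{A}+\mu^{-1}A^{*}\\
\mu A+\mu^{-1}A^{\tp}&I_n\end{bmatrix} \label{psi}
\end{equation}
is positive semidefinite on the unit circle and nonsingular at some
point of it. For $|\mu|=1$ the least eigenvalue of $\psi(\mu)$ is
$1-\Vert A+\mu^{-2}A^{\tp}\Vert$. This gives the criterion.

\textit{Proof of Item 1:} The solution $X_+$ corresponds to $\{0\}$.
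Let $X\le X_+$ be any other Hermitian matrix, and let the columns of
$U$ be a basis of $\mathcal{S}=\ran(X_+-X)$. Then
$X=X_+-UG^{-1}U^{*}$ for a unique $G>0$. Put $G_0=U^{*}X_+^{-1}U$. The
two Schur complements of
$\left[\begin{smallmatrix}X_+&U\\U^{*}&G\end{smallmatrix}\right]$ show
that $X>0$ if and only if $G>G_0$. In that case
\[
X^{-1}=X_+^{-1}+X_+^{-1}U(G-G_0)^{-1}U^{*}X_+^{-1}.
\]
Subtracting the equation for $X_+$, we find that $X$ is a solution if
and only if $G>G_0$ and
\begin{equation}
UG^{-1}U^{*}=(M^{*}\ol{U})(\ol{G}-\ol{G}_0)^{-1}(M^{*}\ol{U})^{*}.
\label{diff}
\end{equation}
The two sides of (\ref{diff}) have ranges $\mathcal{S}$ and
$T\mathcal{S}$. So (\ref{diff}) forces $T\mathcal{S}=\mathcal{S}$, that
is, $M^{*}\ol{U}=UK$ with $K$ nonsingular. Cancelling $U$ and inverting
then gives (\ref{stein}). Conversely, if $T\mathcal{S}=\mathcal{S}$ and
$G>0$ satisfies (\ref{stein}), then $\ol{G}-\ol{G}_0=K^{*}GK>0$ and
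(\ref{diff}) holds.

It remains to decide, given $T\mathcal{S}=\mathcal{S}$, when
(\ref{stein}) is satisfied by some $G>0$. Associate with a Hermitian
$G$ the form $g(Ux)=x^{*}Gx$ on $\mathcal{S}$. Since
$T(Ux)=UK\ol{x}$, equation (\ref{stein}) says that
\begin{equation}
g(v)-g(Tv)=v^{*}X_+^{-1}v,\qquad v\in\mathcal{S}. \label{form}
\end{equation}
If $g$ is positive definite, then summing (\ref{form}) along
$v,Tv,T^2v,\dots$ shows that $T^kv\to0$ for all $v\in\mathcal{S}$. The
eigenvalues of $T^2$ on $\mathcal{S}$ then satisfy $0<|\lambda|<1$, so
$\mathcal{S}\in\mathcal{L}$.

Conversely, let $\mathcal{S}\in\mathcal{L}$. Then
$T\mathcal{S}=\mathcal{S}$, because $T$ is injective on $\mathcal{E}$.
The series
\[
g_{\infty}(v)=\sum_{k=0}^{\infty}(T^kv)^{*}X_+^{-1}(T^kv),\qquad
v\in\mathcal{E},
\]
converges geometrically. Each term is a nonnegative Hermitian form in
$v$, also for odd $k$, and the first is positive definite. The
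restriction of $g_\infty$ to $\mathcal{S}$ satisfies (\ref{form}), and
telescoping shows that no other Hermitian form does. Hence exactly one
solution corresponds to $\mathcal{S}$.

\textit{Proof of Item 2:} Completing the square in (\ref{param}) gives
\[
w^{*}(X_+-X_{\mathcal{S}})w
=\max_{v\in\mathcal{S}}\left(2\operatorname{Re}w^{*}v-g_\infty(v)\right),
\qquad w\in\mathbf{C}^n.
\]
So $\mathcal{S}\subseteq\mathcal{S}'$ implies
$X_{\mathcal{S}}\ge X_{\mathcal{S}'}$. The converse follows by taking
ranges in $0\le X_+-X_{\mathcal{S}}\le X_+-X_{\mathcal{S}'}$.

\textit{Proof of Item 3:} Since $\mathcal{E}$ is the largest element of
$\mathcal{L}$, the solution $X_{\mathcal{E}}$ is minimal. By Lemma
\ref{lmerr}, or by the proofs of Items 1 and 2 with all conjugation
bars deleted, (\ref{lift}) has a minimal solution $W_-$. The orthogonal
matrix $J=(\mathrm{j}I_n)^{\heartsuit}$ satisfies
$JA^{\lozenge}=-A^{\lozenge}J$. Therefore $W\mapsto\ol{W}$ and
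$W\mapsto J^{\tp}WJ$ are order-preserving bijections of the solution
set of (\ref{lift}), and both fix $W_-$. A real matrix commuting with
$J$ has the form $Y^{\heartsuit}$, so $W_-=Y^{\heartsuit}$. By Lemma
\ref{lmzcl}, $Y$ solves (\ref{con}) and $Y\le X_-$. Hence $Y=X_-$.
\end{proof}

We next count the solutions. Let $\Lambda$ be the set of eigenvalues of
$T^2$ with $0<|\lambda|<1$ and $\operatorname{Im}\lambda\ge0$. If
$\lambda\in\Lambda$ is not a negative real number, let $a_\lambda$ and
$\gamma_\lambda$ be its algebraic and geometric multiplicities. If
$\lambda<0$, let them be one half of these multiplicities. The three
cases in the proof below are those of the canonical form under
consimilarity \cite{honghorn}.

\begin{theorem}
\label{th2}Assume that (\ref{con}) is solvable. If $\gamma_\lambda=1$
for every $\lambda\in\Lambda$, then the number of solutions is exactly
\[
\prod_{\lambda\in\Lambda}(a_\lambda+1),
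\]
which is at most $2^{\rank A}$. Otherwise there are uncountably many
solutions.
\end{theorem}

\begin{proof}
Every $\mathcal{S}\in\mathcal{L}$ is $T^2$-invariant, so it is the
direct sum of the spaces
$\mathcal{S}_\lambda=\mathcal{S}\cap\mathcal{E}_\lambda$. Such a direct
sum is $T$-invariant if and only if
$T\mathcal{S}_\lambda=\mathcal{S}_{\ol\lambda}$ for all $\lambda$. The
choices for different $\lambda\in\Lambda$ are thus independent. Fix
$\lambda\in\Lambda$, and let $N$ be the nilpotent operator
$\lambda^{-1}T^2-I$ on $\mathcal{E}_\lambda$.

If $\lambda$ is not real, then $\mathcal{S}_\lambda$ may be any
$N$-invariant subspace, and it determines $\mathcal{S}_{\ol\lambda}$.

If $\lambda$ is real, put $J_\lambda=|\lambda|^{-1/2}T(I+N)^{-1/2}$ on
$\mathcal{E}_\lambda$. Here $(I+N)^{-1/2}$ is given by the binomial
series, which is a real polynomial in $N$. The operator $J_\lambda$ is
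antilinear, commutes with $N$, and satisfies
$J_\lambda^2=(\operatorname{sign}\lambda)I$. A subspace of
$\mathcal{E}_\lambda$ is $T$-invariant if and only if it is invariant
under $J_\lambda$ and $N$. For $\lambda>0$, these subspaces are the
complexifications of the $N$-invariant real subspaces of
$\{v:J_\lambda v=v\}$. For $\lambda<0$, the anticommuting operators
$\mathrm{j}I$ and $J_\lambda$ make $\mathcal{E}_\lambda$ a vector space
over the quaternions on which $N$ is linear. The subspaces in question
are then its $N$-invariant quaternionic subspaces.

In each case we are counting the invariant subspaces of a nilpotent
operator over the complex numbers, the reals or the quaternions. The
space has dimension $a_\lambda$ and the kernel has dimension
$\gamma_\lambda$. If $\gamma_\lambda\ge2$, the uncountably many lines
in the kernel are invariant. If $\gamma_\lambda=1$, then $\ker N^k$ has
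dimension $k$ for $0\le k\le a_\lambda$, and it contains every
invariant subspace of dimension $k$. There are then $a_\lambda+1$
choices. Finally, $a_\lambda+1\le2^{a_\lambda}$ and
$\sum a_\lambda\le\dim\mathcal{E}\le\rank A$.
\end{proof}

The bound $2^{\rank A}$ is attained by any diagonal $A$ whose nonzero
entries are distinct numbers in $(0,\frac12)$. The set $\Lambda$ and
the numbers $a_\lambda$ can be found without computing $X_+$.

\begin{corollary}
\label{corp}Assume that (\ref{con}) is solvable, and let
\[
p(z)=\det\left(I_n-(A^{*}+z\ol{A})(A+z^{-1}A^{\tp})\right).
\]
In the region $0<|z|<1$, the zeros of $p$ are the eigenvalues of $T^2$,
with the same algebraic multiplicities. Their total number is
$\rank(X_+-X_-)$. In particular, the solution is unique if and only if
$p$ has no zero in this region.
\end{corollary}

\begin{proof}
With
$\widehat M=\left[\begin{smallmatrix}0&\ol{M}\\M&0\end{smallmatrix}\right]$,
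equation (\ref{con}) and its conjugate give
\[
\psi(\mu)=(I+\mu^{-1}\widehat M^{*})\diag(X_+,\ol{X}_+)(I+\mu\widehat M).
\]
Take determinants and put $z=\mu^2$. Since $T^2=(M\ol{M})^{\tp}$, we
obtain from (\ref{psi}) that
\[
p(z)=(\det X_+)^2\det(I-z^{-1}T^2)\det(I-zT^2).
\]
The last factor has no zero in $|z|<1$, because $\rho(T^2)\le1$ by
\cite[Theorem 2, Item 1]{zcl} or by Remark \ref{rmrho} below. Finally,
$\rank(X_+-X_-)=\dim\mathcal{E}$ by Theorem \ref{th1}.
\end{proof}

\begin{example}
For the singular matrix
$A=\frac14\left[\begin{smallmatrix}1+\mathrm{j}&2\\0&0\end{smallmatrix}\right]$
we have $p(z)=(5-2z-2z^{-1})/16$, with zeros $\frac12$ and $2$. There
are exactly two solutions, $X_+=I-\frac43A^{*}A$ and $X_-=I-2A^{*}A$.
\end{example}

\begin{example}
Let $A=a\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$
with $0<a<\frac12$, and put $x=\frac12(1+\sqrt{1-4a^2})$. Then
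$X_+=xI$ and $T^2=-(a/x)^2I$. By Theorem \ref{th2}, the only solutions
of (\ref{con}) are $xI$ and $(1-x)I$. In contrast, (\ref{lift}) has
infinitely many real solutions $xI-(2x-1)\Pi$, where $\Pi$ is the
orthogonal projector onto any $A^{\lozenge}$-invariant plane in
$\mathbf{R}^4$. So the correspondence between the extremal solutions of
the two equations does not extend to all solutions.
\end{example}

\section{\label{sec4}Order Structure for General Positive Maps}

The proof of Theorem \ref{th1} depends on inverting (\ref{diff}), which
has no analogue for a general $\Phi$. We therefore work upwards from a
given solution and use concavity. For a solution $X_0$ of (\ref{gen}),
define the positive linear map
\[
L_{X_0}(D)=A^{*}\Phi(X_0^{-1}DX_0^{-1})A,\qquad D\in\mathbf{H}_n.
\]
Call a subspace $\mathcal{S}\subseteq\mathbf{C}^n$ \emph{expanding} at
$X_0$ if there are $V\ge0$ and $\delta>0$ such that
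\begin{equation}
\ran V=\ran L_{X_0}(V)=\mathcal{S},\qquad L_{X_0}(V)\ge(1+\delta)V.
\label{expand}
\end{equation}
The subspace $\{0\}$ is expanding, with $V=0$.

\begin{theorem}
\label{th3}Let $\Phi$ be a positive linear map and let $X_0$ be a
solution of (\ref{gen}). Then $X\mapsto\ran(X-X_0)$ is an order
isomorphism from the set of solutions $X\ge X_0$ onto the set of
subspaces expanding at $X_0$, ordered by inclusion. Both sets are
lattices.
\end{theorem}

\begin{proof}
The substitution (\ref{cong}) with $B=X_0^{-1/2}$ conjugates $L_{X_0}$
by the map $D\mapsto B^{*}DB$. We may therefore assume that $X_0=I$.
Write $L=L_{X_0}$ and $h(N)=I-(I+N)^{-1}$ for $N\ge0$. The map $h$
preserves the order, $\ran h(N)=\ran N$, and $0\le h(N)\le I$. For
$N\ge0$, the matrix $X=I+N$ is a solution if and only if
\begin{equation}
N=L(h(N)). \label{fix}
\end{equation}

Let $N\ge0$ be nonzero and satisfy (\ref{fix}), and let $\delta$ be its
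least positive eigenvalue. Then $V=h(N)$ satisfies
$L(V)=N\ge(1+\delta)V$. So $\ran N$ is expanding.

Conversely, let $V$ satisfy (\ref{expand}), and scale it so that
$\Vert V\Vert\le\delta$. Then $h(V)\ge V/(1+\delta)$, and hence
$L(h(V))\ge V$. The sequence $N_0=V$, $N_{k+1}=L(h(N_k))$ is therefore
nondecreasing, and it is bounded by $L(I)$. By (\ref{range}), all its
terms have range $\mathcal{S}$. Its limit dominates $V$, so it also has
range $\mathcal{S}$, and it satisfies (\ref{fix}).

To compare two solutions we use a scaling argument familiar from the
theory of concave operators \cite{kras}. Let $N,N'\ge0$ satisfy
(\ref{fix}) with $\ran N\subseteq\ran N'$. Let $t$ be the largest
number in $(0,1]$ with $tN\le N'$, and suppose that $t<1$. Then
$N\ne0$; let $\delta$ be its least positive eigenvalue. The scalar
ratio $h(tx)/h(x)=t(1+x)/(1+tx)$ increases with $x>0$. Thus
\[
h(tN)\ge t'h(N),\qquad t'=\frac{t(1+\delta)}{1+t\delta}\in(t,1).
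\]
It follows that $N'=L(h(N'))\ge L(h(tN))\ge t'N$, which contradicts the
choice of $t$. So $N\le N'$. This also proves that the map is
injective. Since $N\le N'$ implies $\ran N\subseteq\ran N'$, the map is
an order isomorphism.

The sum of two expanding subspaces is expanding, as one sees by adding
the matrices $V$. This sum is their least upper bound. Their greatest
lower bound is the sum of all expanding subspaces contained in both,
which reduces to a finite sum.
\end{proof}

\begin{corollary}
\label{corlat}Assume that (\ref{gen}) is solvable. Every totally
ordered set of solutions has at most $n+1$ elements. A minimal solution
exists if and only if the solutions form a lattice.
\end{corollary}

\begin{proof}
For the first statement, apply Theorem \ref{th3} to the least element
of any finite chain. A nonempty lattice whose chains have bounded
length has a least element. Conversely, if $X_-$ exists, apply Theorem
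\ref{th3} with $X_0=X_-$.
\end{proof}

\begin{corollary}
\label{corrho}A solution $X_0$ of (\ref{gen}) is the maximal solution
if and only if $\rho(L_{X_0})\le1$.
\end{corollary}

\begin{proof}
By Lemma \ref{lmmax} and Theorem \ref{th3}, $X_0\ne X_+$ if and only if
some nonzero subspace is expanding at $X_0$. If (\ref{expand}) holds
with $V\ne0$, then $L_{X_0}^k(V)\ge(1+\delta)^kV$ for all $k$, so
$\rho(L_{X_0})>1$. If $\rho(L_{X_0})>1$, then the eigenvector given by
Lemma \ref{lmpf} satisfies (\ref{expand}).
\end{proof}

\begin{remark}
\label{rmrho}For $X+\sum_iA_i^{*}X^{-1}A_i=Q$, the complexification of
$L_{X}$ has the matrix $\sum_i(X^{-1}A_i)^{\tp}\otimes(X^{-1}A_i)^{*}$.
Corollary \ref{corrho} therefore proves the conjecture in
\cite[Remark 2.5]{hasanov}. The necessity of $\rho\le1$ for this
equation is due to \cite{hh}, and the sufficiency of $\rho<1$ to
\cite[Lemma 2.4]{hasanov}. For (\ref{con}) we have
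$L_{X_+}^2(D)=T^2D(T^2)^{*}$, so the corollary gives $\rho(T^2)\le1$.
\end{remark}

\section{\label{sec5}Necessary and Sufficient Conditions for a Minimal
Solution}

We now ask which positive maps share with conjugation the property that
every solvable equation has a minimal solution. Two lemmas are needed.
They are proved in Appendices B and C.

\begin{lemma}
\label{lmgeneric}Let $\Phi$ be positive, and suppose that
$\rank\Phi(yy^{*})\ge2$ for some $y\in\mathbf{C}^n$. Then there is a
closed set $\mathcal{Z}\subset\mathbf{C}^{m\times n}\times\mathbf{H}_n$
of measure zero with the following property. If
$(A,Q)\notin\mathcal{Z}$ and $X_0\le X_1$ are distinct solutions of
(\ref{gen}), then $X_1=X_+$.
\end{lemma}

\begin{lemma}
\label{lmtwo}Let $\Phi$ be positive and of rank at least two as a
linear map. Then there is a nonempty open set $\mathcal{O}$ of pairs
$(A,Q)$ with $Q>0$ for which (\ref{gen}) has two solutions whose
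difference is indefinite.
\end{lemma}

\begin{theorem}
\label{th4}For a positive linear map
$\Phi:\mathbf{H}_n\to\mathbf{H}_m$, the following statements are
equivalent.
\begin{enumerate}
\item For every $A$ and $Q>0$ for which (\ref{gen}) is solvable, it has
a minimal solution.

\item For every $A$ and $Q>0$ for which (\ref{gen}) is solvable, its
solutions form a lattice.

\item The map $\Phi$ has one of the forms
\begin{equation}
\Phi(Y)=BYB^{*},\qquad\Phi(Y)=B\ol{Y}B^{*},\qquad\Phi(Y)=\tr(RY)P,
\label{forms}
\end{equation}
where $B\in\mathbf{C}^{m\times n}$, $R\ge0$ and $P\ge0$.
\end{enumerate}
If $\Phi$ has none of these forms, then there is a nonempty open set of
pairs $(A,Q)$ for which (\ref{gen}) is solvable but has no minimal
solution. Moreover, for such $\Phi$ and all $(A,Q)$ outside a closed
set of measure zero, the solutions other than $X_+$ are pairwise
incomparable.
\end{theorem}

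\begin{proof}
Items 1 and 2 are equivalent by Corollary \ref{corlat}.

Assume Item 3, and let (\ref{gen}) be solvable. For the first two
forms, (\ref{gen}) is the classical or the conjugate equation with the
square, possibly singular, coefficient $B^{*}A$. A minimal solution
exists by Lemma \ref{lmerr} or Theorem \ref{th1}, respectively. For the
third form, all solutions lie on the line
$\{Q-tA^{*}PA:t\in\mathbf{R}\}$. They are totally ordered, so by
Corollary \ref{corlat} there are finitely many, and one of them is the
least.

Now assume that $\Phi$ has none of the forms (\ref{forms}). By Lemma
\ref{lmdavies}, the hypothesis of Lemma \ref{lmgeneric} holds. This
gives the last assertion of the theorem. A nonzero positive map of rank
one equals $\varphi(\cdot)\Phi(I)$ for a positive linear functional
$\varphi$, so it has the third form, as does the zero map. Hence Lemma
\ref{lmtwo} also applies. The set $\mathcal{O}\setminus\mathcal{Z}$ is
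open and nonempty. For $(A,Q)$ in this set, let $X_1,X_2$ be
incomparable solutions. A minimal solution would lie below both and
differ from both. Lemma \ref{lmgeneric} would then give $X_1=X_+=X_2$,
a contradiction. So no minimal solution exists on this open set, and
Item 1 fails.
\end{proof}

\begin{corollary}
Let $n\ge2$ and $k+l\ge2$. There is a nonempty open set of coefficients
$A_i,B_i\in\mathbf{C}^{n\times n}$ and $Q>0$ for which
\[
X+\sum_{i=1}^{k}A_i^{*}X^{-1}A_i+\sum_{i=1}^{l}B_i^{*}\ol{X}^{-1}B_i=Q
\]
is solvable but has no minimal solution. In particular, this occurs
with all $A_i$ and $B_i$ nonsingular. Outside a set of coefficients of
measure zero, a solvable equation of this form has a minimal solution
if and only if it has at most two solutions.
\end{corollary}

\begin{proof}
Let $\Phi(Y)$ be block diagonal with $k$ blocks $Y$ and $l$ blocks
$\ol{Y}$, and stack the coefficients into $A$. This map is injective,
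and $\rank\Phi(yy^{*})=k+l\ge2$ for $y\ne0$. So it has none of the
forms (\ref{forms}), and Theorem \ref{th4} applies.
\end{proof}

\begin{example}
Let $n=2$, $\Phi(Y)=Y+\tr(Y)I$, $A=I$ and $Q=5I$. The eigenvalues
$x_1,x_2$ of a solution satisfy
\[
x_1+\frac{2}{x_1}+\frac{1}{x_2}=5=x_2+\frac{2}{x_2}+\frac{1}{x_1},
\]
so $x_1=x_2$ or $x_1x_2=1$. The solutions are $\frac12(5\pm\sqrt{13})I$
and all Hermitian matrices with eigenvalues $2$ and $\frac12$. Since
$\frac12<\frac12(5-\sqrt{13})<2$, none of them is minimal.
\end{example}

\section{\label{sec6}Conclusion}

Whenever $X+A^{*}\ol{X}^{-1}A=I$ is solvable, each of its solutions is
obtained from the maximal one by choosing an invariant subspace and
solving the linear equation (\ref{stein}). This yields the minimal
solution and the number of solutions, with no nonsingularity
assumption. For a general positive map, a solvable equation still has a
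maximal solution, and the solutions above any given one form a lattice.
A minimal solution is guaranteed for all solvable pairs $(A,Q)$ exactly
for the three families (\ref{forms}). For the remaining maps we have
not determined the number of solutions.

\section*{Appendix}

\subsection*{A: Results Quoted from the Literature}

\begin{lemma}
\label{lmerr}(\cite[Theorems 2.1 and 3.4]{err}) Let $A$ be square and
$Q>0$. The equation $X+A^{*}X^{-1}A=Q$ is solvable if and only if
$Q+\mu A+\mu^{-1}A^{*}$ is positive semidefinite for all $|\mu|=1$ and
its determinant is not identically zero. In that case the equation has
a maximal and a minimal solution.
\end{lemma}

\begin{lemma}
\label{lmpf}(Perron--Frobenius theorem for cones,
\cite[Chapter 1]{bp}) If $L:\mathbf{H}_n\to\mathbf{H}_n$ is a positive
linear map, then $L(V)=\rho(L)V$ for some nonzero $V\ge0$.
\end{lemma}

\begin{lemma}
\label{lmdavies}(\cite[Chapter 2, Theorem 3.1]{davies}) Let
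$\Phi:\mathbf{H}_n\to\mathbf{H}_m$ be a positive linear map with
$\rank\Phi(yy^{*})\le1$ for all $y$. Then $\Phi$ has one of the forms
(\ref{forms}), with $\rank P\le1$ in the third case.
\end{lemma}

The case $m\ne n$ of Lemma \ref{lmdavies} reduces to $m=n$ by composing
$\Phi$ with a compression to a corner or an embedding as a corner.

We also use the following facts on semialgebraic sets
\cite[Sections 2.8 and 9.3]{bcr}. Taking the closure, or the image
under a semialgebraic map, does not increase the dimension. If all
fibres of a projection have dimension at most $d$, then the dimension
of the set exceeds that of its image by at most $d$. A semialgebraic
subset with empty interior in a semialgebraic manifold has smaller
dimension than the manifold. A semialgebraic subset of $\mathbf{R}^N$
of dimension less than $N$ has measure zero.

\subsection*{B: Proof of Lemma \ref{lmgeneric}}

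All dimensions in this proof are real. Put $s=\rank\Phi(I)$. Suppose
that $E\ge0$ and $\rank\Phi(E)<s$. Since
$\Phi(I)=\sum_i\Phi(e_ie_i^{*})$, some $\ran\Phi(e_ie_i^{*})$ is not
contained in $\ran\Phi(E)$, and then
$\rank\Phi(E+e_ie_i^{*})>\rank\Phi(E)$. Starting from $E=yy^{*}$ and
repeating this step, we obtain for each $r\ge1$ a matrix $E\ge0$ with
\begin{equation}
\rank E\le r,\qquad\rank\Phi(E)\ge\min\{r+1,s\}. \label{growth}
\end{equation}

For $1\le r<n$, let $\mathcal{P}_r$ be the set of positive semidefinite
matrices of rank $r$. It is a single congruence orbit, and a connected
real-analytic manifold of dimension $d_r=2nr-r^2$. Its closure contains
all positive semidefinite matrices of smaller rank. For $r\le k<s$ put
\[
\mathcal{P}_{r,k}=\{E\in\mathcal{P}_r:\rank\Phi(E)=k\}.
\]
The minors of order $r+1$ of $\Phi(E)$ vanish on $\mathcal{P}_{r,r}$.
By (\ref{growth}), they do not all vanish identically on
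$\mathcal{P}_r$. So $\mathcal{P}_{r,r}$ has empty interior in
$\mathcal{P}_r$, and
\begin{equation}
\dim\mathcal{P}_{r,r}<d_r. \label{thin}
\end{equation}

Let $\Sigma_{r,k}$ be the semialgebraic set of triples $(X,E,A)$ with
$X>0$, $E\in\mathcal{P}_{r,k}$ and
\begin{equation}
A^{*}\Phi(E)A=X-(X^{-1}+E)^{-1}. \label{fibre}
\end{equation}
Fix $X$ and $E$. The right-hand side is positive semidefinite and
equals $XE(X^{-1}+E)^{-1}$, so it has rank $r$. Write it as $D^{*}D$
with $D\in\mathbf{C}^{r\times n}$ of rank $r$. Write $\Phi(E)=FF^{*}$
with $F\in\mathbf{C}^{m\times k}$ of rank $k$. Then (\ref{fibre}) holds
if and only if $F^{*}A=VD$ for some $V\in\mathbf{C}^{k\times r}$ with
$V^{*}V=I_r$. These $V$ form a manifold of dimension $2kr-r^2$, and the
kernel of $A\mapsto F^{*}A$ has dimension $2(m-k)n$. Therefore, if
$\Sigma_{r,k}$ is nonempty,
\begin{align*}
\dim\Sigma_{r,k}&\le n^2+\dim\mathcal{P}_{r,k}+2kr-r^2+2(m-k)n\\
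&=n^2+2mn-(d_r-\dim\mathcal{P}_{r,k})-2(k-r)(n-r).
\end{align*}
This is less than $n^2+2mn$, by (\ref{thin}) if $k=r$ and by the last
term if $k>r$. Let $\mathcal{Z}$ be the closure of the union of the
images of the finitely many sets $\Sigma_{r,k}$ under
\[
(X,E,A)\mapsto\left(A,\;X+A^{*}\Phi(X^{-1})A\right).
\]
The space $\mathbf{C}^{m\times n}\times\mathbf{H}_n$ has dimension
$2mn+n^2$, so $\mathcal{Z}$ has measure zero.

Now let $(A,Q)\notin\mathcal{Z}$, and let $X_0\le X_1$ be distinct
solutions. Put $E=X_0^{-1}-X_1^{-1}\ge0$, $r=\rank E$ and
$k=\rank\Phi(E)$. Subtracting the two equations gives
$A^{*}\Phi(E)A=X_1-X_0$. This is (\ref{fibre}) with $X=X_1$, and it
implies $1\le r\le k$. If $k<s$, then $r<n$ by (\ref{range}), so
$(X_1,E,A)\in\Sigma_{r,k}$ and $(A,Q)\in\mathcal{Z}$. Hence $k=s$, and
(\ref{range}) gives first $\ran\Phi(E)=\ran\Phi(I)$ and then
\[
\ran(X_1-X_0)=\ran\left(A^{*}\Phi(I)A\right).
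\]
The same argument applies to the distinct solutions $X_0\le X_+$. Thus
$\ran(X_1-X_0)=\ran(X_+-X_0)$, and Theorem \ref{th3} yields $X_1=X_+$.

\subsection*{C: Proof of Lemma \ref{lmtwo}}

We construct two solutions of a limiting complementarity problem and
then perturb them. The symmetrized product $XY+YX$ is borrowed from
interior point methods for semidefinite programming \cite{aho}.

\textit{Step 1: Choice of coordinates.} The matrices $yy^{*}$ span
$\mathbf{H}_n$. So there are $y_1,y_2$ for which
$P_1=\Phi(y_1y_1^{*})$ and $P_2=\Phi(y_2y_2^{*})$ are linearly
independent. The vectors $y_1,y_2$ are then independent as well. Two
positive semidefinite matrices are simultaneously diagonalizable by
congruence. Hence there is a basis $c_1,\dots,c_m$ of $\mathbf{C}^m$
with $c_k^{*}P_ic_l=0$ for $k\ne l$. The numbers
$p_{ik}=c_k^{*}P_ic_k\ge0$ form a $2\times m$ matrix of rank two. After
renumbering the $c_k$, we have $p_{11}p_{22}>p_{12}p_{21}$. Multiplying
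$c_2$ by the square root of a number slightly larger than
$p_{21}/p_{22}$, we arrange that
\[
p_{11}>p_{12},\qquad p_{22}>p_{21}.
\]
Define a real-linear map $\Gamma:\mathbf{C}\to\mathbf{C}$ by
$\Gamma(\eta)=c_1^{*}\Phi(\eta y_1y_2^{*}+\ol{\eta}y_2y_1^{*})c_2$. It
has at most two real eigenvalues. Choose $t>0$ so that neither
$(p_{11}-p_{12})/t$ nor $t(p_{22}-p_{21})$ is one of them. Let $B$ be a
nonsingular $n\times n$ matrix whose first two columns are $y_1$ and
$ty_2$, and put
\[
C=[\,c_1\;\;c_2\;\;0\;\cdots\;0\,]\in\mathbf{C}^{m\times n},\qquad
\Psi(Y)=C^{*}\Phi(BYB^{*})C.
\]

\textit{Step 2: Two regular zeros.} Let $Y_1=e_1e_1^{*}/p_{11}$,
$Y_2=e_2e_2^{*}/(t^2p_{22})$ and $X_i=I-\Psi(Y_i)$. Then
\[
X_1=\diag\Bigl(0,1-\frac{p_{12}}{p_{11}},1,\dots,1\Bigr),\qquad
X_2=\diag\Bigl(1-\frac{p_{21}}{p_{22}},0,1,\dots,1\Bigr).
\]
Thus $X_iY_i=0$, $X_i+Y_i>0$, and $X_1-X_2$ is indefinite. Each $Y_i$
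is a zero of the map $Y\mapsto(I-\Psi(Y))Y+Y(I-\Psi(Y))$ of
$\mathbf{H}_n$ into itself. We claim that the derivative of this map at
$Y_i$ is invertible. Let $H=(h_{kl})$ lie in its kernel, so that
\begin{equation}
X_iH+HX_i=\Psi(H)Y_i+Y_i\Psi(H). \label{kernel}
\end{equation}
The right-hand side vanishes outside the leading $2\times2$ block and
in the diagonal position $3-i$. By the form of $X_i$, so does $H$.
Since $\Psi(H)_{12}=t\Gamma(h_{12})$, the $(1,2)$ entry of
(\ref{kernel}) reads
\[
\Gamma(h_{12})=\frac{p_{11}-p_{12}}{t}\,h_{12}\quad(i=1),\qquad
\Gamma(h_{12})=t(p_{22}-p_{21})h_{12}\quad(i=2).
\]
The choice of $t$ gives $h_{12}=0$. So $H=\alpha Y_i$ for a real number
$\alpha$. As $\Psi(Y_i)_{ii}=1$, the $(i,i)$ entry of (\ref{kernel})
gives $\alpha=0$. This proves the claim.

\textit{Step 3: Perturbation.} By the implicit function theorem, for
all $(C',Q',\varepsilon)$ in a neighbourhood of $(C,I,0)$ there are
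Hermitian matrices $Y_i'$ near $Y_i$ and $X_i'$ near $X_i$ such that
\[
X_i'=Q'-C'^{*}\Phi(BY_i'B^{*})C',\qquad
X_i'Y_i'+Y_i'X_i'=2\varepsilon I\qquad(i=1,2).
\]
Shrink the neighbourhood so that $Q'>0$, $X_i'+Y_i'>0$, and $X_1'-X_2'$
is indefinite. Fix a small $\varepsilon>0$ and put $Z_i=X_i'-Y_i'$.
Then $(X_i'+Y_i')^2=Z_i^2+4\varepsilon I$, and uniqueness of the
positive square root gives
\[
2X_i'=(Z_i^2+4\varepsilon I)^{1/2}+Z_i,\qquad
2Y_i'=(Z_i^2+4\varepsilon I)^{1/2}-Z_i.
\]
Hence $X_i'>0$ and $Y_i'=\varepsilon(X_i')^{-1}$. By (\ref{cong}), the
matrices $(B^{*})^{-1}X_i'B^{-1}$ are solutions of (\ref{gen}) for
\[
A=\sqrt{\varepsilon}\,C'B^{-1},\qquad Q=(B^{*})^{-1}Q'B^{-1},
\]
and their difference is indefinite. As $(C',Q')$ ranges over a small
open neighbourhood of $(C,I)$, these pairs $(A,Q)$ fill a nonempty open
set $\mathcal{O}$.

\end{document}
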